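# Minimax Rates for Nested Expectations without Mixed Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested kernel quadrature estimates a nested expectation from $T$ outer samples, each with $N$ inner samples. Its error is $\tilde O(N^{-a}+T^{-b})$, where $a,b>1/2$ are the ratios of smoothness to dimension at the two stages. That bound requires mixed derivatives of the integrand and a smooth outer function. We remove both requirements and determine the minimax error for the same data, up to constants, whenever $N\gtrsim\log T$. For smooth outer functions it is $T^{-1/2}(N^{-a-1/2}+T^{-b})$. For rough ones, such as $\max(z,0)$, a further term appears that belongs to neither stage alone, and we find its exact order. We also determine the optimal cost when evaluations may be placed freely.

## 1 Introduction

Option prices, the value of information and look-ahead acquisition functions all average a nonlinear function of a conditional mean. They take the form
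$$
I=\int_\Theta f(J(\theta))\,\mathbb Q(d\theta),\qquad J(\theta)=\int_{\mathcal X}g(x,\theta)\,\mathbb P_\theta(dx).
$$
Evaluating $g$ is usually the expensive step. The *cost* of a method is therefore the number of evaluations it needs to reach error $\Delta$.

Nested Monte Carlo costs $\Delta^{-3}$ or $\Delta^{-4}$ (Rainforth et al., 2018), and multilevel Monte Carlo (MLMC) lowers this to about $\Delta^{-2}$ (Giles, 2015). Regression on $\theta$ can approach the same order (Wang et al., 2024). Minimax costs have been studied without smoothness, where $\Delta^{-2}$ is a barrier; see Nguyen (2027) and the references there. Multilevel quasi-Monte Carlo reaches nearly $\Delta^{-1}$, and nearly $\Delta^{-8/9}$ in a polynomial example, under conditions on mixed derivatives (Bartuska et al., 2024).

The closest work is *nested kernel quadrature* (NKQ), due to Chen, Naslidnyk and Briol (2025); see Theorem 3.1 in the thesis of Chen (2026). NKQ uses the data
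$$
\theta_1,\dots,\theta_T\overset{\rm iid}\sim\mathbb Q,\qquad x^{(t)}_1,\dots,x^{(t)}_N\overset{\rm iid}\sim\mathbb P_{\theta_t},\qquad g(x^{(t)}_n,\theta_t).\tag{1}
$$
With Sobolev smoothness $s_{\mathcal X},s_\Theta$ in dimensions $d_{\mathcal X},d_\Theta$, its error is $\tilde O(N^{-s_{\mathcal X}/d_{\mathcal X}}+T^{-s_\Theta/d_\Theta})$. The theorem assumes that all $\theta$-derivatives of $g$ up to order $s_\Theta$ have $s_{\mathcal X}$ further derivatives in $x$. It also assumes that $f$ has $s_\Theta+1$ derivatives, which excludes a maximum. The thesis leaves two problems open: a lower bound that reflects the two-stage structure, and a good multilevel allocation.

We assume only that $g$ is smooth in $x$, that $J$ is smooth, and that $f$ is Lipschitz. Section 3 constructs an estimator from the data (1), which we call *deconvolved nested quadrature* (DNQ). Section 4 gives three results.

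1. DNQ improves both exponents of NKQ by $1/2$. For smooth $f$, the inner term gains a further factor $T^{-1/2}$.
2. The rate of DNQ is minimax optimal, including its logarithmic factors. For rough $f$ the lower bound involves both stages at once.
3. A multilevel version has optimal cost among all adaptive randomized algorithms.

## 2 Background

**Notation.** Let $\mathcal X=[0,1]^{d_{\mathcal X}}$ and $\Theta=[0,1]^{d_\Theta}$. For real $s>d/2$, $\|\cdot\|_s$ is the norm of $W_2^s([0,1]^d)$, whose elements we take to be continuous. Put
$$
a=\frac{s_{\mathcal X}}{d_{\mathcal X}}>\frac12,\qquad b=\frac{s_\Theta}{d_\Theta}>\frac12,\qquad A=a+\frac12,\qquad B=b+\frac12 .
$$
The constants $c,C>0$ depend only on the dimensions, the kernel, and the parameters in assumptions (A1)–(A3) below. The function $f$ and the measures are known, and integrals of known functions do not count towards the cost.

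**Local polynomial fits.** Fix $s>d/2$. Cut a cube $U$ into $L^d$ congruent subcubes and pick any point in each. By Markov's inequality for polynomials, $L$ can be fixed so that every polynomial of degree less than $s$ is bounded on $U$ by twice its largest absolute value at these points.

A sample *covers* $U$ if it meets all $L^d$ subcubes. In that case, $\mathsf P_Uh$ denotes the least-squares polynomial of degree less than $s$ fitted to $h$ at the first sample point of each subcube. Each value of $\mathsf P_Uh$ on $U$ is a linear combination of $L^d$ values of $h$ with bounded coefficients. For the unit cube itself we set $\mathsf P_Uh=0$.

**Adaptive partitions.** Starting from $[0,1]^d$, split a dyadic cube into its $2^d$ children whenever all the children are covered. The cubes that remain are the *leaves*. The *piecewise fit* of $h$ equals $\mathsf P_Uh$ on each leaf $U$.

## 3 Deconvolved Nested Quadrature

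Write
$$
\sigma=N^{-A},\qquad \ell=\log(eT),\qquad m(\lambda)=\frac{\ell}{\log(1+\ell/\lambda)} .
$$
The *resolution* $\varepsilon=\varepsilon_{N,T}$ is the unique positive solution of
$$
\varepsilon^2\,\ell\,\big(1+m(T\varepsilon^{1/b})\big)=\sigma^2 .\tag{2}
$$
Set $\lambda=T\varepsilon^{1/b}$ and $m=m(\lambda)$. To approximate $J$ within $\varepsilon$ takes about $\varepsilon^{-1/b}$ cells. A typical cell then holds about $\lambda$ outer samples, and the fullest hold about $1+m$.

The estimator has three tuning constants $c_*,m_0,C_*$, which are fixed in Appendix B. It uses Poisson numbers of samples. If these exceed what (1) supplies, it returns $f(0)$.

**Stage I.** Fix an outer point $\theta$, and let $h=g(\cdot,\theta)$ and $\nu=N/4$. Take two independent batches of inner samples, each of size $\mathrm{Poisson}(\nu)$. The first batch determines the leaves and the piecewise fit of $h$. Give the points $x_j$ of the second batch independent uniform arrival times $u_j\in[0,1]$.

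On each leaf $U$, let $\hat h_u$ be $\mathsf P_Uh$ plus the kernel interpolant of $h-\mathsf P_Uh$ at the points $x_j\in U$ with $u_j<u$. The kernel is a fixed Sobolev kernel of order $s_{\mathcal X}$, rescaled to $U$. Define
$$
y_j=\frac{(h-\hat h_{u_j})(x_j)}{\nu},\qquad Y=\int_0^1\!\!\int\hat h_u\,d\mathbb P_\theta\,du+\sum_jy_j,\qquad Z(\xi)=e^{i\xi Y}\prod_j(1+i\xi y_j)e^{-i\xi y_j}.
$$
We will show that $Y$ is unbiased for $J(\theta)$ and that $Z(\xi)$ is unbiased for $e^{i\xi J(\theta)}$. Write $Y_t,Z_t$ for the outputs at $\theta_t$.

**Deconvolution.** Let $\chi$ be smooth, even, supported in $[-1,1]$ and equal to $1$ near $0$. With bandwidth $\delta=C_*\varepsilon$ and weights $w=(w_t)$, define the real function
$$
D_w(z)=\frac1{2\pi}\int\chi(\delta\xi)\,e^{-i\xi z}\prod_tZ_t(w_t\xi)\,d\xi .
$$
Write $D_t$ when $w$ is the $t$-th unit vector. The integral $\int fD_t$ estimates $f(J(\theta_t))$, accepting more variance than $f(Y_t)$ in return for less bias.

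**Stage II.** Take four independent groups of outer samples. The groups $\mathcal T_1,\mathcal T_3,\mathcal T_4$ have size $\mathrm{Poisson}(T/8)$, and $\mathcal T_2$ has size $\lceil T/8\rceil$. Assign the points of $\mathcal T_1$ independently and uniformly to $R_0=\lceil\lambda\rceil$ batches. The *pilot* $\hat J$ is the average of the piecewise fits to the values $Y_t$ in these batches.

In the *sparse case* $m\le m_0$, the estimator is
$$
\hat I=\int f(\hat J)\,d\mathbb Q+\frac1{|\mathcal T_2|}\sum_{t\in\mathcal T_2}\Big[\int fD_t-f(\hat J(\theta_t))\Big].\tag{3}
$$

In the *crowded case* $m>m_0$, we pool nearby outer points. Let $R=\lfloor c_*m\rfloor$. Divide $\Theta$ into $K$ congruent cells, where $\varepsilon^{-1/b}\le K\le2^{d_\Theta}\varepsilon^{-1/b}$. A cell $U$ is *rich* if each of its $L^{d_\Theta}$ subcubes contains at least $R$ points of $\mathcal T_3$, and $U$ contains at least $R$ points of $\mathcal T_4$. Let $\pi_U$ be the probability of this event.

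In a rich cell, the first $R$ points of $\mathcal T_3$ in each subcube form $R$ disjoint covering sets. The average of their polynomial fits at $\theta\in U$ is a linear combination of the $Y_t$. Call its weights $w(\theta)$, and note that $\|w(\theta)\|_2^2\le C/R$.

Let $f_z(y)=f(z)+\dot f(z)(y-z)$. Here $\dot f=f'$ if $\gamma>1$ in (A3) below, and $\dot f=0$ if $\gamma=1$. Put
$$
H(\theta,y)=\int f_z(y)\,D_{w(\theta)}(z)\,dz-f_{\hat J(\theta)}(y).
$$
Let $\bar H_U$ be the average of $H(\theta_t,Y_t)$ over the first $R$ points of $\mathcal T_4$ in $U$. The estimator is
$$
\hat I=\int f(\hat J)\,d\mathbb Q+\frac1{|\mathcal T_2|}\sum_{t\in\mathcal T_2}\dot f(\hat J(\theta_t))\big(Y_t-\hat J(\theta_t)\big)+\sum_{U\text{ rich}}\frac{\mathbb Q(U)}{\pi_U}\bar H_U.\tag{4}
$$

**Relation to existing methods.** The gain of $1/2$ from control variates goes back to Bakhvalov (1959). Krieg, Novak and Sonnleitner (2022) obtained it for a single integral with i.i.d. points. The product $Z$ is a Poisson estimator in the sense of Wagner (1987) and Beskos et al. (2006), and $D_w$ is modelled on deconvolution kernels (Stefanski and Carroll, 1990). Unbiased estimation of a smooth approximation to a rough functional, with a lower bound from two mixtures, follows Lepski et al. (1999), Cai and Low (2011) and Han et al. (2020).

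Those three papers work with Gaussian noise of known variance. The quadrature error here is non-Gaussian and has unknown variance. Our main technical step, Proposition B.1, shows that updating the control variate after every point nevertheless gives $Z$ Gaussian-type moment bounds.

## 4 Theoretical Results

Fix $\gamma\in[1,2)$. We make the following assumptions.

- **(A1)** The measures $\mathbb Q$ and $\mathbb P_\theta$ have measurable densities with values in $[G_0,G_1]\subset(0,\infty)$.
- **(A2)** The integrand $g$ is measurable, $\|g(\cdot,\theta)\|_{s_{\mathcal X}}\le S$ for all $\theta$, and $\|J\|_{s_\Theta}\le S$.
- **(A3)** The function $f$ is $S_f$-Lipschitz. If $\gamma>1$, then also $|f'(y)-f'(z)|\le S_f|y-z|^{\gamma-1}$.

Let $\mathcal G$ be the class of integrands satisfying (A2). Since $J$ is uniformly bounded on $\mathcal G$, only the values of $f$ on a bounded interval matter. In particular, $\max(z,0)^\gamma$ is covered by continuing it affinely outside that interval. Define
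$$
r_\gamma(N,T)=T^{-B}+N^{-A}T^{-1/2}+\varepsilon_{N,T}^{\gamma}.
$$

**Theorem 1 (Upper bound).** *Under (A1)–(A3), there are constants $N_0,C$ such that, for all $T\ge1$ and $N\ge N_0\log(eT)$, DNQ satisfies*
$$
\big(\mathbb E|\hat I-I|^2\big)^{1/2}\le C\,r_\gamma(N,T).
$$

**Theorem 2 (Lower bound).** *Let $\mathbb Q$ and all $\mathbb P_\theta$ be uniform, and let $f(z)=\max(z,0)^\gamma$. There are constants $N_0,c$ such that, for all $T\ge1$ and $N\ge N_0\log(eT)$, every randomized estimator $\tilde I$ based on (1) satisfies*
$$
\sup_{g\in\mathcal G}\Pr\big(|\tilde I-I|\ge c\,r_\gamma(N,T)\big)\ge\tfrac13 .
$$

The next result drops the design (1). Put
$$
\rho=\frac1A+\frac1B-\frac1{2AB}=\frac{A+b}{AB}.
$$

**Theorem 3 (Free allocation).** *Under (A1), (A2) and for Lipschitz $f$, a multilevel estimator using at most $n$ evaluations of $g$ has root mean squared error at most $Cn^{-1/\rho}$. In the setting of Theorem 2, every adaptive randomized algorithm using at most $n$ evaluations has worst-case root mean squared error at least $cn^{-1/\rho}$ on $\mathcal G$.*

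**Corollary 4 (Cost).** *In the setting of Theorem 2, as $\Delta\to0$, the smallest $NT$ for which the data (1) permit worst-case root mean squared error $\Delta$ is of order*
$$
\Delta^{-\rho}\quad\text{if }\gamma\ge1+\tfrac1{2b},\qquad\quad \Delta^{-\frac1{\gamma A}-\frac1B}\big(\log\tfrac1\Delta\big)^{-\frac1{2A}}\quad\text{if }\gamma<1+\tfrac1{2b}.
$$
*DNQ attains these costs under (A1)–(A3).*

The hypotheses of the NKQ theorem imply (A1)–(A3) for every $\gamma<2$. They also include the bound $\|\theta\mapsto p_\theta(x)\|_{s_\Theta}\le1$ on the inner density, which by Cauchy–Schwarz forces $p_\theta(x)=1$ almost everywhere. Theorem 1 needs no such condition.

For $\gamma\ge1+1/(2b)$, inequality (6) in Appendix B gives $\varepsilon^\gamma\le N^{-A}T^{-1/2}$. Under the hypotheses of NKQ, its bound $\tilde O(N^{-a}+T^{-b})$ therefore improves to
$$
O\big(T^{-1/2}(N^{-a-1/2}+T^{-b})\big).
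$$
For Lipschitz $f$, the error is $O(N^{-a-1/2}+T^{-b-1/2})$ for every $T$ and every $N\ge N_0$. This follows from $\varepsilon\le\sigma$, after discarding all but $\lfloor e^{N/N_0-1}\rfloor$ outer samples if $N<N_0\ell$.

| Method | Outer function | Cost | Exponent for $a=b=2$ |
|---|---|---|---|
| MLMC | smooth | $\Delta^{-2}$ | $2$ |
| NKQ | smooth | $\tilde O(\Delta^{-1/a-1/b})$ | $1$ |
| DNQ | Lipschitz | $\Delta^{-1/A-1/B}(\log\frac1\Delta)^{-1/(2A)}$ | $0.8$ |
| DNQ | $\gamma\ge1+\frac1{2b}$ | $\Delta^{-\rho}$ | $0.72$ |
| Theorem 3 | Lipschitz | $\Delta^{-\rho}$ | $0.72$ |

*Table 1. Costs for error $\Delta$. The last column corresponds to the synthetic example of Chen et al. (2025). The NKQ exponent can approach $4$, whereas $\rho<3/2$ always.*

**Remark 5 (The resolution).** For fixed $\kappa>0$ and $T\to\infty$, equation (2) gives
$$
\varepsilon\asymp\begin{cases}N^{-A}(\log T)^{-1/2},&N^A\ge T^{b+\kappa},\\[2pt] N^{-A}(\log\log T)^{1/2}/\log T,&N^A\asymp T^b,\\[2pt] (N^{2A}T\log T)^{-b/(2b+1)},&N^A\le T^{b-\kappa}.\end{cases}
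$$
The first and last lines parallel the rates of Cai and Low (2011) and Han et al. (2020). The middle line arises from chance clusters of outer samples, which (4) exploits.

**Remark 6 (A two-stage lower bound).** Take $f(z)=\max(z,0)$ and $N^A\asymp T^{b+1/4}$. The minimax error is of order $T^{-b-1/4}/\sqrt{\log T}$. It would be $T^{-b-1/2}$ if the inner integrals were exact or if $f$ were linear. It is also of smaller order than the error $N^{-A}$ of one inner integral. The rate is thus different from that of either stage.

**Remark 7 (Smaller classes).** The bound $cT^{-B}$ in Theorem 2 uses only integrands that satisfy the NKQ hypotheses, and it also holds for $f(z)=z$. Hence, for the data (1), DNQ is optimal on the original NKQ class whenever $N^A\ge T^b$. This includes the allocation $N^a\asymp T^b$ recommended for NKQ. The other lower bounds concern $\mathcal G$, and we do not claim them under mixed smoothness.

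**Remark 8 (Parametric integration).** For jointly $C^s$ integrands, Heinrich and Sindambiwe (1999) recover the whole function $J$ at the optimal rate. Inserting their estimator into a Lipschitz $f$ gives the cost exponent $(1+a/b)/A$. The exponent $\rho=(1+a/B)/A$ is strictly smaller.

**Remark 9 (Confidence).** Take the median of $k=\lceil8\tau\rceil$ copies of DNQ on disjoint blocks of outer samples. By the inequalities of Chebyshev and Hoeffding, its error is at most $2Cr_\gamma(N,\lfloor T/k\rfloor)$ with probability at least $1-e^{-\tau}$. This depends polynomially on $\tau$, whereas the NKQ bound is stated with a linear factor.

## 5 Conclusion

Smoothness of each stage separately suffices for rates faster than those of NKQ, and the rates obtained here are optimal under that assumption. The design (1) has optimal cost exactly when $\gamma\ge1+1/(2b)$. Below this threshold, a multilevel allocation is polynomially cheaper.

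Our results count evaluations of $g$ only. DNQ needs local kernel means and integrals of the pilot, its constants have not been optimized, and we have not tested it numerically. Adaptation to unknown smoothness and discontinuous outer functions are left open.

## Appendix A. Auxiliary Lemmas

Let $\alpha=s/d>1/2$. For a proper subcube $U$ of $[0,1]^d$, let $e_U(h)$ be the squared Sobolev seminorm of order $s$ of $h$ on $U$. For fractional $s$ this is the Slobodeckij seminorm. For the unit cube, put $e_U(h)=\|h\|_s^2$. Over any disjoint family of cubes, $\sum_Ue_U(h)\le\|h\|_s^2$. Write $h^U$ for $h|_U$ rescaled to the unit cube.

**Lemma A.1.** *(i) If $U$ is covered or is the unit cube, then*
$$
\sup_U|h-\mathsf P_Uh|^2\le C\|(h-\mathsf P_Uh)^U\|_s^2\le C|U|^{2\alpha-1}e_U(h).
$$
*(ii) Let the sample be a Poisson process with intensity at least $G_0\nu$. For dyadic $U$, let $E_U$ be the event that some child of $U$ is not covered. Then $E_U$ holds for every leaf, these events are independent for disjoint cubes, and $\Pr(E_U)\le Ce^{-2c_0\nu|U|}$ for some $c_0>0$. For $p>0$,*
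$$
\sum_{U\text{ dyadic}}|U|^pe^{-c_0\nu|U|}e_U(h)\le C_p\,\nu^{-p}\|h\|_s^2.\tag{5}
$$

*Proof.* (i) The first inequality is the Sobolev embedding. For the unit cube the second is trivial. Otherwise, after rescaling, $\mathsf P_U$ is uniformly bounded on $W_2^s$ and fixes polynomials of degree less than $s$. The Bramble–Hilbert lemma states that the $W^s_2$-distance from a function to these polynomials is at most a constant times its seminorm (Dupont and Scott, 1980, including fractional $s$). The squared seminorm of $h^U$ is $|U|^{2\alpha-1}e_U(h)$.

(ii) The event $E_U$ says that one of $(2L)^d$ equal subcubes of $U$ is empty, which gives the first three claims. For (5), sum within each dyadic level first. The remaining sum of $x^pe^{-c_0x}$ over $x=\nu2^{-jd}$, $j\ge0$, is bounded uniformly in $\nu$. ∎

The next lemma bounds products of power functions by a determinant, as in the analysis of greedy methods by DeVore et al. (2013) and Wenzel et al. (2023).

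**Lemma A.2.** *Let $z_1,z_2,\dots$ be any finite sequence in $[0,1]^d$. Let $r_j$ be the error at $z_j$ of the Sobolev kernel interpolant of $h$ on $z_1,\dots,z_{j-1}$. For all real $t,n>0$,*
$$
\sum_j\log(1+tr_j^2)\le C\min\big\{t\|h\|_s^2,\ \ t\,n^{1-2\alpha}\|h\|_s^2+n\big\}.
$$

*Proof.* Apply Gram–Schmidt to the kernel sections $k(z_j,\cdot)$. Let $P_j\le C$ be the distance of the $j$-th section from the span of the earlier ones. Then $r_j=c_jP_j$, where $\sum_jc_j^2\le C\|h\|_s^2$ by Bessel's inequality. This proves the first bound.

Take any $q$ of the points, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of their Gram matrix. For each $l\ge1$ there is a closed subspace of codimension at most $l$ on which $\|v\|_\infty^2\le Cl^{1-2\alpha}\|v\|_s^2$. For bounded $l$ take the whole space. For large $l$, take the functions that vanish on a covering set of each cube of a regular grid, and apply Lemma A.1(i).

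The projection of any kernel section onto this subspace has squared norm at most $Cl^{1-2\alpha}$. Ky Fan's principle then gives
$$
l\mu_{2l}\le\sum_{i>l}\mu_i\le Cq\,l^{1-2\alpha}.
$$
Together with $\mu_1\le Cq$, this yields $\mu_i\le Cq\,i^{-2\alpha}$.

Deleting points can only increase the remaining $P_j$. So the product of $P_j^2$ over the chosen points is at most their Gram determinant, which is at most
$$
(Cq)^q(q!)^{-2\alpha}\le(Cq^{1-2\alpha})^q .
$$
Now use
$$
1+tc_j^2P_j^2\le(1+tn^{1-2\alpha}c_j^2)\max\{1,n^{2\alpha-1}P_j^2\}.
$$
If $q$ of these maxima exceed $1$, their product is at most $(Cn/q)^{(2\alpha-1)q}\le e^{Cn}$. Taking logarithms proves the second bound. ∎

## Appendix B. Proof of Theorem 1

The inequalities $x/(1+x)\le\log(1+x)\le x/\sqrt{1+x}$ and equation (2) give
$$
\lambda\sqrt{1+\ell/\lambda}\le m\le\lambda+\ell,\qquad\varepsilon\le\sigma\le1,\qquad\varepsilon^{B/b}\le\sigma T^{-1/2}.\tag{6}
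$$
By (A3), for every $\gamma\in[1,2)$,
$$
|f(y)-f_z(y)|\le C|y-z|^\gamma,\qquad|\dot f(y)-\dot f(z)|\le C|y-z|^{\gamma-1},\qquad|\dot f|\le C.\tag{7}
$$

The samples run out with probability at most $Ce^{-cT}+Te^{-cN}$. This is at most $CT^{-2B}$ when $N_0$ is large. Since $|f(0)-I|\le C$, it suffices to analyse the estimator with an unlimited supply of samples.

### Stage I error

**Proposition B.1.** *For every $\theta$, real $\xi$ and $p\ge1$,*
$$
\mathbb EY=J(\theta),\qquad\mathbb EZ(\xi)=e^{i\xi J(\theta)},\qquad\mathbb E|Z(\xi)|^{2p}\le e^{C_p\xi^2\sigma^2},\qquad\mathbb E|Y-J(\theta)|^{2p}\le C_p\sigma^{2p}.
$$

*Proof. Step one: the means.* Condition on the first batch. The points $(u_j,x_j)$ form a Poisson process with intensity $\nu\,du\,\mathbb P_\theta(dx)$, and $\hat h_u$ is predictable. Interpolation is an orthogonal projection, so Lemma A.1(i) gives $\|h-\hat h_u\|_\infty\le C$. Hence
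$$
M_u=\sum_{u_j\le u}y_j-\int_0^u\!\!\int(h-\hat h_v)\,d\mathbb P_\theta\,dv
$$
is a martingale, and $M_1=Y-J(\theta)$.

The stochastic exponential of $i\xi M$ is
$$
e^{i\xi M_u}\prod_{u_j\le u}(1+i\xi y_j)e^{-i\xi y_j},
$$
and it is a local martingale (Protter, 2005, Chapter II). It is dominated by $(1+C|\xi|/\nu)^{N'}$, where $N'$ is the Poisson size of the second batch. It therefore has mean one. This proves both identities.

*Step two: the moments of $Z$.* Write $k=\xi^2\sigma^2$ and $e_U=e_U(h)$. We have $|Z(\xi)|^2=\prod_j(1+\xi^2y_j^2)$. On a leaf $U$, apply Lemma A.2 to $(h-\mathsf P_Uh)^U$ with $t=\xi^2/\nu^2$. By Lemma A.1(i),
$$
t\,\|(h-\mathsf P_Uh)^U\|_{s_{\mathcal X}}^2\le Ck(\nu|U|)^{2a-1}e_U .
$$
Choose $n$ to be a small multiple of $\nu|U|$, with the multiple depending on $p$. The two bounds of Lemma A.2 combine to give
$$
p\sum_{x_j\in U}\log(1+\xi^2y_j^2)\le C_pke_U+\omega_U,\qquad\omega_U=\min\big\{C_pk(\nu|U|)^{2a-1}e_U,\ c_0\nu|U|\big\}.
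$$
The numbers $\omega_U$ are deterministic, and the terms $C_pke_U$ sum to at most $C_pk$ over the leaves. Expanding a product,
$$
\prod_{U\text{ leaf}}e^{\omega_U}\le\sum_{\mathcal S}\ \prod_{U\in\mathcal S}(e^{\omega_U}-1)\mathbf 1_{E_U},
$$
where $\mathcal S$ ranges over finite disjoint families of dyadic cubes. By independence, the expectation is at most $\exp\big(\sum_U(e^{\omega_U}-1)\Pr(E_U)\big)$. Since $e^\omega-1\le\omega e^\omega$, inequality (5) bounds the exponent by
$$
C_pk\sum_U(\nu|U|)^{2a-1}e^{-c_0\nu|U|}e_U\le C_pk .
$$

*Step three: the moments of $Y$.* The quadratic variation of $M$ is $\sum_jy_j^2\le\sigma^2|Z(1/\sigma)|^2$. The Burkholder–Davis–Gundy inequality $\mathbb E|M_1|^{2p}\le C_p\mathbb E(\sum_jy_j^2)^p$ and Step two finish the proof. ∎

**Lemma B.2.** *Fix the outer points and the weights $w$. Put*
$$
\bar Y=\sum_tw_tY_t,\qquad\bar J=\sum_tw_tJ(\theta_t),\qquad\Pi=\prod_t|Z_t(w_t/\delta)|^2\ge1 .
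$$
*(i) For $p\ge1$, $\ \mathbb E\Pi^p\le\exp(C_p\sigma^2\|w\|_2^2/\delta^2)$ and $\mathbb E|\bar Y-\bar J|^{2p}\le C_p(\sigma\|w\|_2)^{2p}$.*

*(ii) We have $\int D_w=1$ and $\int zD_w(z)\,dz=\bar Y$. For real $y$ and $0\le p\le2$,*
$$
\int|z-y|^p|D_w(z)|\,dz\le C\,\Pi^5(|\bar Y-y|+\delta)^p .
$$
*(iii) If $v$ is measurable and grows at most quadratically, then $\mathbb E\int vD_w=\int v(\bar J+\delta z)\check\chi(z)\,dz$. Here $\check\chi$, the inverse Fourier transform of $\chi$, is an even Schwartz function with integral one.*

*Proof.* Part (i) follows from Proposition B.1, independence and the Marcinkiewicz–Zygmund inequality.

For (ii), write
$$
\prod_tZ_t(w_t\zeta/\delta)=e^{i\zeta\bar Y/\delta}W(\zeta),\qquad W(\zeta)=\prod_j(1+i\zeta v_j)e^{-i\zeta v_j},
$$
where the $v_j$ are the Stage I residuals multiplied by the corresponding $w_t/\delta$. Put $V=\sum_jv_j^2$, so that $1+V\le\Pi$. For $|\zeta|\le1$ we have $|W|\le\Pi^{1/2}$ and
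$$
|(\log W)'|=\Big|\sum_j\frac{\zeta v_j^2}{1+i\zeta v_j}\Big|\le V,\qquad|(\log W)^{(l)}|\le(l-1)!\,V^{l/2}\quad(l\ge2).
$$
So the derivatives of $\chi W$ up to order four are bounded by $C\Pi^5$. Four integrations by parts give
$$
|D_w(z)|\le C\Pi^5\delta^{-1}\big(1+|z-\bar Y|/\delta\big)^{-4},
$$
which proves the inequality. The two identities follow by Fourier inversion from $(\chi W)(0)=1$ and $(\chi W)'(0)=0$.

For (iii), Proposition B.1 gives $\mathbb ED_w(z)=\delta^{-1}\check\chi((z-\bar J)/\delta)$. Parts (i) and (ii) justify Fubini's theorem. ∎

### Stage II error

**The pilot.** Each pilot batch is a Poisson process with intensity $\nu_0\mathbb Q$, where $\nu_0=T/(8R_0)\in[1/8,\varepsilon^{-1/b}]$. Put $\varrho=\nu_0^{-b}+\sigma/\sqrt{R_0}$. We claim that, for $1\le p\le2$,
$$
\mathbb E\int|\hat J-J|^{2p}\,d\mathbb Q\le C\nu_0^{\,p-1}\varrho^{2p},\qquad\varrho\le C\Big(T^{-b}+\varepsilon+\frac{\sigma}{\sqrt{R_0}}\Big)\le C(T^{-b}+\sigma).\tag{8}
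$$
The bounds on $\varrho$ follow from $R_0\le1+\lambda$ and (6).

For the first bound, begin with exact values of $J$. By Lemma A.1(i) and $e_U(J)\le S^2$, a leaf $U$ contributes at most $C|U|^{1+p(2b-1)}e_U(J)$ to the integral for one batch. By (5), the expected total is at most $C\nu_0^{p-1-2bp}$. Convexity preserves this bound when the batches are averaged. The remaining error at any point is a weighted sum of the $Y_t-J(\theta_t)$ with $\|w\|_2^2\le C/R_0$, and Lemma B.2(i) applies. This proves (8).

**The constants.** Let $\eta=(2-\gamma)/(12b+6)$ and $c_1=G_0/(8(2L)^{d_\Theta})$. Set
$$
c_*=\min\Big\{\frac{c_1}4,\ \frac{\eta}{L^{d_\Theta}+1}\Big\},\qquad m_0=\max\Big\{\frac1{c_*},\ \frac b\eta\Big\}.
$$
In the crowded case, $R\ge\max\{1,c_*m/2\}$. By (2), every weight vector used for deconvolution in (3) or (4) satisfies the first inequality below. By Lemma B.2(i), we can then fix $C_*$ so large that the second holds:
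$$
\sigma\|w\|_2\le C\sqrt\ell\,\varepsilon,\qquad\mathbb E\Pi^{20}\le(eT)^\eta.\tag{9}
$$

**The sparse case.** Given $\hat J$, Lemma B.2(iii) shows that the mean of (3) is
$$
\iint f(J(\theta)+\delta z)\check\chi(z)\,dz\,\mathbb Q(d\theta).
$$
By (7) and the evenness of $\check\chi$, this is within $C\delta^\gamma$ of $I$. Lemma B.2(ii) gives
$$
\Big|\int fD_t-f(Y_t)\Big|=\Big|\int(f-f_{Y_t})D_t\Big|\le C\Pi^5\delta^\gamma .
$$
Since $f$ is Lipschitz, each summand in (3) has second moment at most $C(T^\eta\varepsilon^{2\gamma}+\sigma^2+\varrho^2)$. The summands are independent given $\hat J$. By (8),
$$
\mathbb E|\hat I-I|^2\le C\varepsilon^{2\gamma}+CT^{-1}\big(T^\eta\varepsilon^{2\gamma}+\sigma^2+T^{-2b}\big)\le Cr_\gamma^2 .
$$

**The crowded case.** *Step one: rich cells are not too rare.* Richness asks that $L^{d_\Theta}+1$ independent Poisson counts each reach $R$. Each count has mean $\mu\ge c_1\lambda$.

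If $\lambda>\ell$, then $R\le2c_*\lambda\le\mu/2$, so a count reaches $R$ with probability at least $1-e^{-\mu/8}\ge1/5$. If $\lambda\le\ell$, then $R/\mu\le\ell/\lambda$. Splitting the count into $R$ independent Poisson parts shows that it reaches $R$ with probability at least
$$
(1-e^{-\mu/R})^R\ge(1+R/\mu)^{-R}\ge(1+\ell/\lambda)^{-c_*m}=e^{-c_*\ell}.
$$
This proves the first of the three bounds
$$
\pi_U\ge cT^{-\eta},\qquad K\ge T^{1/(2b+1)},\qquad\varrho\le CT^\eta\varepsilon.\tag{10}
$$
The second follows from the last inequality in (6). For the third, $m>m_0$ implies $1/\lambda\le(eT)^{1/m_0}$, so $T^{-b}=\varepsilon\lambda^{-b}\le\varepsilon(eT)^\eta$. Also $\sigma^2/R_0\le3\ell^2\varepsilon^2$ by (2) and (6). Now apply (8).

*Step two: the bias.* Condition on $\hat J$. The first two terms of (4) together have mean $\int f_{\hat J}(J)\,d\mathbb Q$. Their expected conditional variance is at most $C(\sigma^2+\varrho^2)/T\le Cr_\gamma^2$.

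For $\theta$ in a rich cell $U$, define $\bar Y,\bar J,\Pi$ using the weights $w(\theta)$. Lemma A.1(i) gives $|\bar J-J(\theta)|\le\beta_U$, where
$$
\beta_U^2=CK^{1-2b}e_U(J),\qquad\sum_U\beta_U^2\le CK\varepsilon^2.\tag{11}
$$
Condition also on all outer points. The function $H$ is affine in $y$, and the outputs of $\mathcal T_4$ are independent of those of $\mathcal T_3$. For a point $\theta=\theta_t$ of $\mathcal T_4$, Lemma B.2(iii) and (7) therefore give
$$
\begin{aligned}
\mathbb EH(\theta,Y_t)&=\int f_{\bar J+\delta z}(J(\theta))\check\chi(z)\,dz-f_{\hat J(\theta)}(J(\theta))\\
&=f(J(\theta))-f_{\hat J(\theta)}(J(\theta))+O(\beta_U^\gamma+\delta^\gamma).
\end{aligned}
$$
Given only $\hat J$ and richness, the $R$ points defining $\bar H_U$ have law $\mathbb Q(\cdot\mid U)$. The weight $1/\pi_U$ cancels the probability of richness. By (11) and Jensen's inequality,
$$
\big|\mathbb E[\hat I\mid\hat J]-I\big|\le\frac CK\sum_U(\beta_U^\gamma+\delta^\gamma)\le C\varepsilon^\gamma .
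$$

*Step three: the variance of the last sum.* For $\theta$ in a rich cell, put
$$
\Gamma=|\bar Y-J(\theta)|+|\hat J(\theta)-J(\theta)|+\delta+\sigma/\sqrt R .
$$
By (7) and Lemma B.2(ii),
$$
|H(\theta,J(\theta))|+\frac\sigma{\sqrt R}\,|\partial_yH(\theta,\cdot)|\le C\Pi^5\Gamma^\gamma .
$$
Split $H(\theta_t,Y_t)$ into $H(\theta_t,J(\theta_t))$ and $\partial_yH\cdot(Y_t-J(\theta_t))$. Given everything except the inner samples of $\mathcal T_4$, the second parts are independent and centred. So $\mathbb E[\bar H_U^2\mid\hat J,\text{rich}]$ is at most a constant times the $\mathbb Q$-average over $\theta\in U$ of $\mathbb E[\Pi^{10}\Gamma^{2\gamma}\mid\hat J,\text{rich}]$.

Note that $\sigma/\sqrt R\le C\sqrt\ell\,\varepsilon$. Cauchy–Schwarz, Lemma B.2(i) and (9) then give
$$
\mathbb E[\bar H_U^2\mid\hat J,\text{rich}]\le CT^\eta\Big(\ell^\gamma\varepsilon^{2\gamma}+\beta_U^{2\gamma}+K\int_U|\hat J-J|^{2\gamma}d\mathbb Q\Big).
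$$
Given $\hat J$, different cells contribute independently, because $\mathcal T_3$ and $\mathcal T_4$ are Poisson processes. By (11), $\sum_U\beta_U^{2\gamma}\le C(K\varepsilon^2)^\gamma$. Use (8) with $p=\gamma$, the bound $\nu_0\le K$, and (10). The expected conditional variance of the last sum in (4) is at most
$$
\begin{aligned}
\sum_U\frac{\mathbb Q(U)^2}{\pi_U}\,\mathbb E[\bar H_U^2\mid\text{rich}]&\le CT^{2\eta}\big(K^{-1}\ell^\gamma\varepsilon^{2\gamma}+K^{\gamma-2}\varepsilon^{2\gamma}+K^{\gamma-2}\varrho^{2\gamma}\big)\\
&\le CT^{6\eta}K^{\gamma-2}\varepsilon^{2\gamma}\le C\varepsilon^{2\gamma}.
\end{aligned}
$$
Together with Step two, this proves Theorem 1. ∎

## Appendix C. Proof of Theorem 2

It suffices to prove the bound for each of the three terms of $r_\gamma$ separately.

We use two families of smooth functions. For $K=u^{d_\Theta}$, let $\psi_1,\dots,\psi_K$ be copies of a fixed nonzero bump $0\le\psi\le1$, supported inside the cells of the regular grid on $\Theta$.

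For $M=u^{d_{\mathcal X}}$, let $\phi_1,\dots,\phi_M\ge0$ be a periodic partition of unity on $\mathcal X$, formed from translates of a fixed tensor-product bump scaled to width $2/u$. Each $\phi_j$ has integral $1/M$, and at most $2^{d_{\mathcal X}}$ of them are nonzero at any point. Differentiation, with interpolation for fractional orders, gives
$$
\Big\|\sum_kv_k\psi_k\Big\|_{s_\Theta}^2\le CK^{2b-1}\sum_kv_k^2,\qquad\Big\|\sum_jv_j\phi_j\Big\|_{s_{\mathcal X}}^2\le CM^{2a-1}\sum_jv_j^2.\tag{12}
$$
Fix $S'\le S/2$ such that $\|J\|_{s_\Theta}\le S'$ implies $\|J\|_\infty\le S/2$. Put $z_0=S'/2$. On $[z_0/2,2z_0]$, the slope of $f$ is bounded below by a positive constant.

### The term $T^{-B}$

The following lemma combines Bakhvalov's random signs with the antichain argument of Erdős (1945).

**Lemma C.1.** *Let $KM\ge8$ and $t=c\min\{M^{-a},K^{-b}M^{1/2}\}$, with $c$ small. For independent uniform signs $r_{kj}$, set*
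$$
g(x,\theta)=z_0+t\sum_{k,j}r_{kj}\psi_k(\theta)\phi_j(x).
$$
*Any algorithm that adaptively learns at most $KM/2$ signs has error at least $c't/\sqrt{KM}$ with probability at least $0.49$, for some $g\in\mathcal G$ of this form.*

*Proof.* By (12), the inner norm bound in (A2) always holds. Also $\mathbb E\|J-z_0\|_{s_\Theta}^2\le Ct^2K^{2b}/M$, so $g\in\mathcal G$ with probability at least $0.99$.

For small $c$, all values of $J$ lie in $[z_0/2,2z_0]$. Changing one sign from $-1$ to $+1$ therefore increases $I$ by at least $v=c''t/(KM)$.

Given the algorithm's observations, the other $q\ge KM/2$ signs are independent and uniform. The sign patterns that put $I$ in a given half-open interval of length $v$ form an antichain. By Sperner's theorem, they have probability at most $2^{-q}\binom q{\lfloor q/2\rfloor}\le q^{-1/2}$. So any half-open interval of length $v\lfloor\sqrt q/2\rfloor$ contains $I$ with probability at most $1/2$. Centre this interval at the output, and discard the event $g\notin\mathcal G$. ∎

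Take $M=1$ and $8T\le K\le CT$. The data (1) reveal at most $T$ signs, so the error is at least $cT^{-B}$ with probability at least $0.49$. These integrands do not depend on $x$, and their $\theta$-derivatives up to order $s_\Theta$ are uniformly bounded. The proof uses only the lower bound on the slope of $f$. This justifies Remark 7.

### Reduction to regression

The evaluations of $g$ are exact. Even so, the inner stage can be made to act as Gaussian noise for the outer stage.

**Lemma C.2.** *Let $N\ge N_0\ell$. There is $\varsigma\asymp\sigma$ with the following property. Consider the regression model*
$$
V_t=J(\theta_t)+\varsigma\,\zeta_t,\qquad t=1,\dots,T,\tag{13}
$$
*with independent uniform $\theta_t$ and standard normal $\zeta_t$. Suppose every randomized estimator of $\int f(J)$ in (13) has error at least $r$ with probability at least $0.4$, for some $J$ with $\|J\|_{s_\Theta}\le S'$. Then every estimator based on (1) has error at least $r$ with probability at least $1/3$, for some $g\in\mathcal G$.*

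*Proof.* Choose an even $M=u^{d_{\mathcal X}}$ with $2^{d_{\mathcal X}+1}N\le M\le CN$. Cut $\Theta$ into $100T^2$ slabs of equal volume. Give each slab an independent standard Gaussian vector $G\in\mathbb R^M$, with coordinate mean $\bar G$. Given $J$, define on that slab
$$
g(x,\theta)=\sum_j\big[J(\theta)+cM^{-a}(G_j-\bar G)\big]\phi_j(x).
$$
Its inner integral is exactly $J(\theta)$. By (12) and $\sum_j\phi_j=1$, we have $g\in\mathcal G$ if $c$ is small and $\|G\|_2^2\le2M$ on every slab. This fails with probability at most $100T^2e^{-c'M}$, which is below $0.01$ for large $N_0$.

With probability at least $0.99$, the outer points lie in different slabs. The evaluations at $\theta_t$ are determined by $M/2$ of the coefficients in square brackets, and their indices depend only on the inner points.

The mean of these coefficients is normal, with mean $J(\theta_t)$ and variance $\varsigma^2=c^2M^{-2a-1}$. Their deviations from this mean are independent of it, and their law does not involve $J$. So the data (1) for the random $g$ can be simulated from (13) to within total variation $0.01$. The claim follows by averaging over $g$, since $0.4-0.02>1/3$. ∎

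### The term $N^{-A}T^{-1/2}$

In (13), compare $J\equiv z_0$ with $J\equiv z_0+c\sigma/\sqrt T$. For small $c$, the two laws are within total variation $0.1$. The values of $I$ differ by at least $c'\sigma/\sqrt T$. Under one of the two laws, any estimator errs by half this amount with probability at least $0.45$. Apply Lemma C.2.

### The term $\varepsilon^\gamma$

*Step one: two priors.* Let $\varphi$ be the probability density proportional to $(\sin(z/6)/z)^6$. It has a finite fourth moment. Its characteristic function $\hat\varphi$ is nonnegative, continuously differentiable and supported in $[-1,1]$. Hence
$$
\varphi_\pm(z)=(1\pm\cos2z)\varphi(z)
$$
are even probability densities. The difference $\hat\varphi_+-\hat\varphi_-=\hat\varphi(\cdot-2)+\hat\varphi(\cdot+2)$ is nonnegative, nonzero, and supported in $1\le|\xi|\le3$.

For $\gamma\in[1,2)$ we have $|z|^\gamma=c_\gamma\int(1-\cos\xi z)|\xi|^{-1-\gamma}d\xi$ with $c_\gamma>0$. Therefore
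$$
g_0:=\int\max(z,0)^\gamma(\varphi_--\varphi_+)\,dz=\frac{c_\gamma}2\int\frac{\hat\varphi_+-\hat\varphi_-}{|\xi|^{1+\gamma}}\,d\xi>0 .
$$
Cauchy–Schwarz and Plancherel give $\|F\|_1\le C(\|\hat F\|_2+\|\hat F'\|_2)$. By the support property above, it follows that
$$
\|(\varphi_+-\varphi_-)*\mathcal N(0,v)\|_1\le C(1+v)e^{-v/2}\le Ce^{-v/4}\qquad(v>0).\tag{14}
$$

*Step two: separation.* Take $K_0\varepsilon^{-1/b}\le K\le2^{d_\Theta}K_0\varepsilon^{-1/b}$. Set $J=c_2\varepsilon\sum_k\mu_k\psi_k$, where the $\mu_k$ are i.i.d. from $\varphi_+$ under one prior and from $\varphi_-$ under the other. Then
$$
I=t_0\cdot\frac1K\sum_k\max(\mu_k,0)^\gamma,\qquad t_0=(c_2\varepsilon)^\gamma\int\psi^\gamma .
$$
The two prior means of $I$ differ by $t_0g_0$. Fix $K_0$ large. By Chebyshev's inequality, $I$ is then within $t_0g_0/4$ of its prior mean with probability at least $0.99$. For small $c_2$, (12) and Markov's inequality give $\|J\|_{s_\Theta}\le S'$ with probability at least $0.99$.

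*Step three: indistinguishability.* Let $q=\lceil12m\rceil$. Since $T/K\le\lambda$, (6) shows that some cell contains more than $q$ outer points with probability at most
$$
K\binom T{q+1}K^{-q-1}\le T\Big(\frac{e\lambda}q\Big)^q\le T(1+\ell/\lambda)^{-q/2}\le Te^{-6\ell}<0.01 .
$$
Condition on outer points for which this does not happen. Different cells are independent, and at most $T$ of them carry information. In such a cell, a sufficient statistic is $\mu_k+\mathcal N(0,v_k)$, where by (2)
$$
v_k=\frac{\varsigma^2}{c_2^2\varepsilon^2\sum_t\psi_k(\theta_t)^2}\ge\frac{c\,\sigma^2}{c_2^2\varepsilon^2(1+m)}=\frac{c\,\ell}{c_2^2}.
$$
By (14), the two conditional laws of the data are within total variation $CT\exp(-c\ell/(4c_2^2))$. This is below $0.01$ for small $c_2$. The unconditional laws are therefore within $0.02$.

Given an estimator, choose the prior whose mean is nearer to it. Under one of the priors, this test errs with probability at least $0.49$. Remove the two exceptional events of Step two. For some $J$ with $\|J\|_{s_\Theta}\le S'$, the estimator then has error at least $t_0g_0/4\asymp\varepsilon^\gamma$ with probability at least $0.47$. Lemma C.2 completes the proof. ∎

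## Appendix D. Proofs of Theorem 3 and Corollary 4

**Upper bound in Theorem 3.** Let $T=4^k$ and $N=\lceil T^{b/A}\rceil$, and build the pilot $\hat J$ for this pair. By (8), $\mathbb E\int|\hat J-J|^2d\mathbb Q\le CT^{-2b}$.

Let $Y^{(l)}(\theta)$ be the Stage I output $Y$ with inner budget $2^lN$, and put $Y^{(-1)}=\hat J$. Using fresh samples at every level, define
$$
\hat I_{\rm ML}=\int f(\hat J)\,d\mathbb Q+\sum_{l=0}^k\frac{4^l}T\sum_{t=1}^{4^{-l}T}\Big[f\big(Y^{(l)}(\theta_{l,t})\big)-f\big(Y^{(l-1)}(\theta_{l,t})\big)\Big],\qquad\theta_{l,t}\overset{\rm iid}\sim\mathbb Q .
$$
Return $f(0)$ if any Poisson count exceeds its budget. This has probability at most $Ce^{-cT}+CTe^{-cN}\le CT^{-2B}$, so we may again analyse the estimator with unlimited samples.

Given $\hat J$, the means telescope. By Proposition B.1 and $A>1$, the bias is at most $C(2^kN)^{-A}\le CT^{-B}$. The expected conditional variance is at most
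$$
\frac CT\Big(T^{-2b}+\sum_{l=0}^k4^l(2^lN)^{-2A}\Big)\le CT^{-2B}.
$$
The estimator uses at most $5NT\le10T^{(A+b)/A}$ evaluations. Taking the largest admissible $T$ gives error $Cn^{-AB/(A+b)}$. If no $T$ is admissible, then $n$ is bounded and the output $f(0)$ suffices.

**Lower bound in Theorem 3.** In Lemma C.1, take $K\asymp n^{A/(A+b)}$ and $M\asymp n^{b/(A+b)}$ with $KM\ge2^{d_{\mathcal X}+3}n$. Each evaluation is determined by at most $2^{d_{\mathcal X}}$ signs, so the lemma applies. Since $K^b\asymp M^A$, we have $t\asymp K^{-b}M^{1/2}$. The error is thus at least $cK^{-B}\asymp n^{-1/\rho}$. ∎

**Proof of Corollary 4.** Note that $1+1/(2b)=B/b$. Suppose first that $\gamma\ge B/b$. Take $T\asymp\Delta^{-1/B}$ and $N\asymp T^{b/A}$ in Theorem 1, and use (6). Theorem 3 gives the matching lower bound.

Now suppose that $\gamma<B/b$. Put
$$
T_\Delta=\Delta^{-1/B},\qquad N_\Delta=\Delta^{-1/(\gamma A)}\big(\log\tfrac1\Delta\big)^{-1/(2A)},\qquad2\kappa=\frac1{\gamma b}-\frac1B>0 .
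$$
For fixed $t>0$, the left side of (2) is increasing in $\varepsilon$. So $\varepsilon\le t\Delta^{1/\gamma}$ holds if and only if
$$
N^{-2A}\le t^2\Delta^{2/\gamma}\,\ell\,\Big(1+m\big(t^{1/b}\Delta^{2\kappa}T/T_\Delta\big)\Big).\tag{15}
$$
If $cT_\Delta\le T\le T_\Delta\Delta^{-\kappa}$, then $\ell\asymp\log(1/\Delta)$ and the last factor is bounded. In this range the right side of (15) is of order $N_\Delta^{-2A}$.

For the upper bound, take $T\asymp T_\Delta$ and $N\asymp N_\Delta$ with large constants. The first and third terms of $r_\gamma$ are then small multiples of $\Delta$. The second is $o(\Delta)$, because $1/\gamma+1/(2B)>1$.

For the lower bound, suppose $(N,T)$ permits error $\Delta$. Then so does $(N',T)$, where $N'=\max\{N,\lceil N_0\ell\rceil\}$. Theorem 2 gives $T\ge cT_\Delta$, and it gives (15) for $N'$ with some constant $t$. There are two cases.

- If $T\le T_\Delta\Delta^{-\kappa}$, then $N'\ge cN_\Delta$. For small $\Delta$ this forces $N=N'$, and so $NT\ge cN_\Delta T_\Delta$.
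- Otherwise, put $u=T/T_\Delta>\Delta^{-\kappa}$. Then $\ell\le C\log u$, and by (6) the last factor in (15) is at most $Cu$. Since $N\ge cN'/\ell$,
$$
NT\ge c\,T_\Delta\,\Delta^{-1/(\gamma A)}\,u^{1-1/(2A)}(\log u)^{-2}\ge cN_\Delta T_\Delta .
$$

This proves the corollary. ∎
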